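# STEIN'S PARADOX FOR BOUNDED DECISIONS: SHARP DIMENSION THRESHOLDS UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Workflow-bank pipelines fit a utility table by ordinary least squares (OLS) and optimize the fit. From dimension three onward, shrinkage uniformly improves OLS as an estimator. We determine when any rule can uniformly improve its decisions. The setting is a Gaussian linear model with a fixed full-rank design and an unrestricted parameter in $\mathbb R^d$. Utility is a linear term minus a known cost. For finite unions of polytopes with Lipschitz costs, the OLS decision is admissible in every dimension. This covers every bank-and-route problem under routed regret. Admissibility holds for all compact decision problems exactly when $d\le4$, and for all those with Lipschitz costs exactly when $d\le5$. These results settle two conjectures of Basu, Nguyen, and Sun on quadratic objectives. The sample-average decision is admissible under box constraints in every dimension. With identity covariance, it is strictly dominated on an explicit convex body in every dimension $d\ge6$.

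## 1 INTRODUCTION

SparseBank (Anonymous, 2027) measures a subset of query–workflow pairs, completes the table by OLS, and selects the best bank and route for the completed table. Its HumanEval+ study raises a question about the estimator. OLS loses to a development-set predictor, while a shrinkage estimator called Anchor has lower routed regret than both. Its theory does not cover Anchor.

Stein's paradox suggests that such a gain could be guaranteed. For $d\ge3$, suitable shrinkage toward any fixed guess lowers squared estimation error at every parameter (Stein, 1956; James & Stein, 1961). If this carried over to decisions, OLS should always be replaced. We ask whether any rule can have expected regret at most that of OLS everywhere and smaller somewhere. If none exists, the OLS decision is *admissible*.

The same question arises whenever a fitted objective is passed to an optimizer. Basu et al. (2021) answered it for linear objectives without cost offsets. For quadratic objectives they proved admissibility on boxes up to dimension four and on centered balls. They conjectured that it holds on boxes in every dimension, and more generally on every compact set.

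We prove the first conjecture, refute the second, and find the exact dimension thresholds (Table 1). Finite decision problems, including workflow banks, have no Stein paradox in any dimension. Other bounded problems can have one, but it starts later than it does for estimation.

Table 1: **The threshold depends on the decision problem.** All rows assume Gaussian noise, a fixed full-rank design, and an unrestricted parameter. Section 3 defines the last three classes.

| Class of problems | OLS is admissible throughout the class exactly for | Source |
|---|---|---|
| Unconstrained squared error | $d\le2$ | Stein (1956) |
| Bounded | $d\le4$ | Theorem 3 |
| Lipschitz | $d\le5$ | Theorem 4 |
| Polyhedral, including finite | every $d$ | Theorem 1 |

## 2 RELATED WORK

**Workflow banks and plug-in decisions.** FlowBank selects a small portfolio of workflows and routes queries within it (Yuan et al., 2026). SparseBank bounds the regret of doing so from an OLS completion. Both follow the predict-then-optimize pattern (Elmachtoub & Grigas, 2022). A regret bound does not show whether another rule is uniformly better.

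**Admissibility in optimization.** Davarnia & Cornuéjols (2017) study shrinkage of optimization solutions. The closest work is Basu et al. (2021), whose conjectures appear in their Section 1.2. Their linear theorem uses a Gaussian prior, under which the posterior mean only rescales the objective. After a translation, it also covers costs that are linear in the features. General costs break this argument because rescaling changes the optimizer. Our results allow such costs.

**Methods for Stein's paradox.** The positive results use the approximating-prior method of Blyth (1951). The counterexamples use Gaussian integration by parts (Stein, 1981) and are guided by the link between admissibility and recurrence (Brown, 1971). Gaussian scale mixtures are standard in this subject (Strawderman, 1971). Montiel Olea et al. (2026) use one to prove admissibility of a different policy rule in dimension four. Gutmann (1982) excludes Stein's paradox for finite sample spaces. Our samples are continuous, and the restrictions concern decisions.

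**Geometry of subspace arrangements.** The function in Eq. (6) is Graf's construction from many-body scattering theory (Graf, 1990; Dereziński, 1993). We use it to build a prior and prove the property that we need.

## 3 PROBLEM FORMULATION

We observe

$$Y=X\theta+\text{noise},\qquad \text{noise}\sim\mathcal N(0,\sigma^2I_m),\qquad \theta\in\mathbb R^d. \tag{1}$$

The matrix $X$ is fixed and has full column rank, and $\sigma>0$. Write $V=X^\top X$ and $\widehat\theta=V^{-1}X^\top Y$. For outcome-independent random acquisition, all statements are conditional on the realized $X$.

A *decision problem* is a nonempty compact set $\mathcal A\subset\mathbb R^d\times\mathbb R$. A decision $(v,c)\in\mathcal A$ has utility $\langle v,\theta\rangle-c$. Let $h(\theta)$ be the largest utility. A *rule* $\delta$ chooses a decision measurably from $Y$. It may randomize and may know $\sigma$. Its expected regret is

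$$\mathrm{Reg}_\delta(\theta)=h(\theta)-\mathbb E_\theta[\langle v,\theta\rangle-c]. \tag{2}$$

A *plug-in rule* maximizes $\langle v,\widehat\theta\rangle-c$ with probability one. The convex function $h$ is differentiable almost everywhere, so the maximizer is almost surely unique. All plug-in rules therefore have the same regret, denoted $\mathrm{Reg}_0$.

A problem is *rigid* if every rule with $\mathrm{Reg}_\delta\le\mathrm{Reg}_0$ on $\mathbb R^d$ is itself a plug-in rule. Rigidity implies admissibility. We consider three classes.

- A *bounded* problem is any compact $\mathcal A$.
- A *Lipschitz* problem is the graph $\{(v,c(v)):v\in Q\}$ of a Lipschitz cost on a compact set $Q$.
- A *polyhedral* problem is a finite union of graphs of Lipschitz costs on polytopes. A polytope is the convex hull of finitely many points, possibly just one.

Costs need not be convex, and neither need $Q$. Polyhedral problems include bounded mixed-integer linear programs and their versions with known quadratic costs.

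In SparseBank, workflow $k$ has mean utility $z_{ik}^\top\theta$ on query $i$ and cost $\alpha c_k$. Query $i$ has weight $w_i$. A bank $S$ of at most $B$ workflows and a route $i\mapsto k(i)\in S$ give the decision

$$v=\sum_iw_iz_{i,k(i)},\qquad c=\alpha\sum_iw_ic_{k(i)}. \tag{3}$$

This problem is finite, and (2) is its expected routed regret. OLS completion with exact curation and maximizing routes is a plug-in rule.

## 4 DECISION-ADAPTED PRIORS

### 4.1 Standardized coordinates

Set $x=\sigma^{-1}V^{1/2}\widehat\theta$. Replace $\theta$ by $\sigma^{-1}V^{1/2}\theta$ and $v$ by $\sigma V^{-1/2}v$. Utilities and the three classes are preserved, and now $x\sim\mathcal N(\theta,I_d)$. The OLS residual is independent of $x$ and its law does not depend on $\theta$. It can therefore be treated as part of a rule's randomization.

Fix a measurable maximizer $(v_0(x),c_0(x))$ of $\langle v,x\rangle-c$. For any rule, let $(\bar v(x),\bar c(x))$ be its mean decision given $x$. Define its *displacement* and *deficit* by

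$$g(x)=\bar v(x)-v_0(x),\qquad \ell(x)=h(x)-\langle\bar v(x),x\rangle+\bar c(x)\ge0.$$

The rule is a plug-in rule exactly when $\ell=0$ almost everywhere. Subtracting the two regrets gives

$$\mathrm{Reg}_0(\theta)-\mathrm{Reg}_\delta(\theta)=\mathbb E_\theta\big[\langle g(x),\theta-x\rangle-\ell(x)\big]. \tag{4}$$

### 4.2 Certifying rigidity

A *prior* is a positive function $\pi$ with $\int(1+\|\theta\|)\pi(\theta)\,d\theta<\infty$. It need not have mass one. With $G\sim\mathcal N(0,I_d)$, put $f(x)=\mathbb E\,\pi(x+G)$ and $s(x)=2\nabla f(x)/f(x)$. Define

$$J(\pi)=\int\big\langle v_0(x+s(x))-v_0(x),\,\nabla f(x)\big\rangle\,dx. \tag{5}$$

This quantity bounds the prior-weighted gain of every rule over OLS. Rigidity follows if $J$ can be made arbitrarily small while $f$ stays positive in the limit (Lemma 6).

### 4.3 A prior that is flat across decision boundaries

An informal calculation shows why Gaussian priors are insufficient. A Gaussian prior of width $R$ moves a boundary that misses the origin by order $R^{-2}$. The resulting gain is quadratic in this shift and accumulates over area $R^{d-1}$. The total has order $R^{d-5}$, which does not vanish in high dimension.

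We instead make the prior constant in the normal direction near every boundary. Let $\mathcal U$ be a finite set of unit normals. Let $\mathcal L$ contain the spans of all its subsets, including $\{0\}$. For rapidly increasing constants $0=a_0<\dots<a_d$, define

$$\psi(x)=\max_{L\in\mathcal L}\sqrt{\|P_{L^\perp}x\|^2+a_{\dim L}},\qquad \pi_R(\theta)=e^{-\psi(\theta/R)}, \tag{6}$$

where $P$ denotes orthogonal projection. Where several boundaries meet, the maximizing subspace contains all their normals. Only Gaussian tails can then move a boundary, and $J(\pi_R)$ is exponentially small.

## 5 THEORY

All results assume model (1). Appendix A contains the proofs.

**Theorem 1** (Polyhedral problems)**.** *In every dimension, every polyhedral problem is rigid. Moreover, there is a constant $C$, depending on $\mathcal A$, $X$, and $\sigma$, with the following property. If $0<\varepsilon\le1/2$ and $\mathrm{Reg}_\delta\le\mathrm{Reg}_0+\varepsilon$ everywhere, then*

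$$\frac1{\operatorname{vol}(\mathcal B_R)}\int_{\mathcal B_R}\big|\mathrm{Reg}_\delta(\theta)-\mathrm{Reg}_0(\theta)\big|\,d\theta\le C\varepsilon \tag{7}$$

*for all $R\ge C\sqrt{\log(1/\varepsilon)}$. Here $\mathcal B_R$ is the centered ball of radius $R$ in standardized coordinates.*

The second statement extends the first to rules that are allowed a small loss. A rule that never loses more than $\varepsilon$ gains only $O(\varepsilon)$ on average over these balls.

**Corollary 2** (Workflow banks)**.** *Fix any features, query weights, costs, bank size, and full-rank design. Suppose a rule's expected routed regret is at most that of OLS with exact curation and routing, on every realizable table under model (1). Then, with probability one, its bank and route are optimal for the OLS-completed table.*

This is Theorem 1 applied to (3). Any shrinkage that departs from the OLS optimum with positive probability is strictly worse on some table. The conclusion also holds with query-dependent costs, charges for retaining workflows, or capacity constraints, since the problem remains finite.

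When $\alpha=0$, or when the features include workflow indicators, costs in (3) are linear in the features. Admissibility in that special case already follows from Basu et al. (2021).

Every bounded problem is a limit of finite ones, but rigidity does not pass to the limit.

**Theorem 3** (Bounded problems)**.** *If $d\le4$, every bounded problem is rigid. If $d\ge5$, then for every $X$ and $\sigma$ there is a bounded problem in which a deterministic rule satisfies $\mathrm{Reg}_\delta(\theta)<\mathrm{Reg}_0(\theta)$ for all $\theta$.*

The counterexample has a continuous cost whose slope diverges at the boundary. Excluding such costs gains exactly one dimension.

**Theorem 4** (Lipschitz problems)**.** *If $d\le5$, every Lipschitz problem is rigid. If $d\ge6$ and $\widehat\theta\sim\mathcal N(\theta,I_d)$, consider the cost $\|v\|^2/2$ on the convex body*

$$Q_\star=\{(y,z)\in\mathbb R^{d-1}\times\mathbb R:\ \|y\|+z^6\le1\}. \tag{8}$$

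*A deterministic rule with values in $Q_\star$ satisfies $\mathrm{Reg}_\delta(\theta)<\mathrm{Reg}_0(\theta)$ for all $\theta$.*

Section 4.1 transfers this example to a Lipschitz problem for any other design. The improving rule acts only on observations near the hyperplane $z=0$. It slides the decision along the boundary of $Q_\star$ in an oscillating pattern. After Gaussian averaging, the vertical movements nearly cancel and leave a James–Stein shrinkage in the other $d-1$ coordinates.

**Corollary 5** (The Basu–Nguyen–Sun conjectures)**.** *Observe $n$ independent $\mathcal N(\theta,\Sigma)$ vectors, with $\Sigma\succ0$. The goal is to minimize $\|v\|^2/2-\langle v,\theta\rangle$ over a compact $Q\subset\mathbb R^d$, and loss is the optimality gap. The sample-average decision is admissible if $Q$ is a polytope, in particular a box, or if $d\le5$. For every $d\ge6$, it is inadmissible when $Q=Q_\star$ and $\Sigma=nI_d$.*

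Multiplying each observation by $\Sigma^{-1/2}$ gives model (1), with OLS equal to the sample mean. The quadratic cost is Lipschitz on compact sets. The corollary therefore follows from Theorems 1 and 4.

## 6 LIMITATIONS

The positive results use an unrestricted parameter, as SparseBank's theory does. Known parameter bounds can change the answer: Yamin (2025) gives an inadmissible plug-in rule on a compact parameter space. Our comparisons also condition on the design. Averaging over random designs is a different admissibility problem (Brown, 1990).

Admissibility does not make OLS the best choice for a particular population. A good development-set predictor can help substantially, at a price on other tables. The constant in (7) can be large, and the gain constructed for Theorem 4 is very small.

Corollary 2 concerns routed regret. It does not cover bank regret under oracle routing, because a bank's value is not affine in $\theta$. We make no claim about replay on frozen tables.

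## 7 CONCLUSION

In the fixed-design Gaussian linear model with an unrestricted parameter, no rule uniformly improves OLS routing within a workflow bank. The same holds for every polyhedral problem. A Stein paradox first becomes possible in dimension five for bounded problems, and in dimension six when costs are Lipschitz.

## AI USE STATEMENT

A language model developed the results and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A proves every theorem and specifies both improving rules.

## A COMPLETE PROOFS AND TECHNICAL DETAILS

We first prove the rigidity criterion and the polyhedral theorem. The low-dimensional results and the two counterexamples follow.

### A.1 Notation and the rigidity criterion

We work in standardized coordinates. Let $Q$ be the set of feasible vectors $v$, let $\Delta$ be its diameter, and let $\Omega$ be the largest difference between two costs. Optimality of $v_0(x)$ and $v_0(x+s)$ gives

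$$0\le h(x+s)-h(x)-\langle v_0(x),s\rangle\le\langle v_0(x+s)-v_0(x),s\rangle. \tag{9}$$

In particular, the integrand of (5) is nonnegative.

**Lemma 6** (Blyth's criterion with a deficit term)**.** *For every prior $\pi$ and rule $\delta$,*

$$\int(\mathrm{Reg}_0-\mathrm{Reg}_\delta)\,\pi\,d\theta+\frac12\int f\ell\,dx\le J(\pi). \tag{10}$$

*Hence the problem is rigid if some priors $\pi_j$ satisfy $J(\pi_j)\to0$ and $\liminf_jf_j(x)>0$ for every $x$.*

*Proof.* Since $g$ is bounded and $\ell(x)\le\Delta\|x\|+\Omega$, Fubini's theorem applies to (4). Using $\nabla f(x)=\mathbb E[G\,\pi(x+G)]$, we obtain

$$\int(\mathrm{Reg}_0-\mathrm{Reg}_\delta)\,\pi\,d\theta=\int\big(\langle g,\nabla f\rangle-f\ell\big)\,dx.$$

The left side of (10) is therefore $\frac12\int f\,(\langle g,s\rangle-\ell)\,dx$. Pointwise,

$$\langle g,s\rangle-\ell=\big[\langle\bar v,x+s\rangle-\bar c\big]-h(x)-\langle v_0(x),s\rangle.$$

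The bracket is at most $h(x+s)$, so (9) proves (10).

If $\mathrm{Reg}_\delta\le\mathrm{Reg}_0$, then $\int f_j\ell\le2J(\pi_j)\to0$. Fatou's lemma gives $\ell=0$ almost everywhere. □

### A.2 Polyhedral problems

**Lemma 7** (Flatness of Graf's function)**.** *For every nonempty finite set $\mathcal U$ of unit vectors, the constants in (6) can be chosen so that:*

1. *$\psi$ is $1$-Lipschitz and $\|x\|\le\psi(x)\le\|x\|+\sqrt{a_d}$.*
2. *For each $n\in\mathcal U$, there is a function $\psi_n\ge0$ that is invariant under translations along $n$ and equals $\psi$ whenever $|\langle n,x\rangle|\le1$.*

*Proof.* Let $\kappa>0$ be the smallest value of $\|P_{L^\perp}n\|$ over $L\in\mathcal L$ and $n\in\mathcal U\setminus L$. Set

$$a_0=0,\qquad a_{k+1}=a_k+1+\kappa^{-2}(1+\sqrt{a_k})^2.$$

Each term in (6) is $1$-Lipschitz, and the term $L=\{0\}$ equals $\|x\|$. This gives the first claim.

Suppose $|\langle n,x\rangle|\le1$ and a subspace $L$ of dimension $k$ attains the maximum at $x$. Comparison with $\{0\}$ gives $\|P_Lx\|^2\le a_k$. If $n\notin L$, put $e=P_{L^\perp}n/\|P_{L^\perp}n\|$. Then

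$$|\langle e,x\rangle|\le\kappa^{-1}\big|\langle n,x\rangle-\langle n,P_Lx\rangle\big|\le\kappa^{-1}(1+\sqrt{a_k}).$$

Replacing $L$ by $L+\mathbb Rn\in\mathcal L$ increases the expression under the square root by $a_{k+1}-a_k-\langle e,x\rangle^2\ge1$. This contradicts maximality, so $n\in L$.

Define $\psi_n$ by restricting the maximum in (6) to subspaces that contain $n$. □

Let $\mathcal P$ be the set of all vertices of the polytopes in the problem. Let $\Lambda$ be a common Lipschitz constant for the costs, and put $T=\Lambda\Delta+\Omega$. Define

$$\mathcal P(x)=\Big\{p\in\mathcal P:\ \langle p,x\rangle\ge\max_{p'\in\mathcal P}\langle p',x\rangle-T\Big\}.$$

**Lemma 8** (Optimal decisions use nearly optimal vertices)**.** *For every $x$, $v_0(x)\in\operatorname{conv}\mathcal P(x)$.*

*Proof.* Choose a polytope whose cost graph contains the optimal decision. Write $v_0(x)=\sum_pt_pp$ as a convex combination of its vertices. Let $p^*$ maximize $\langle p,x\rangle$ among those vertices.

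Moving the weight $t_p$ from $p$ to $p^*$ changes the objective by at least $t_p(\langle p^*-p,x\rangle-\Lambda\Delta)$. Hence $\langle p^*-p,x\rangle\le\Lambda\Delta$ whenever $t_p>0$. Every $p'\in\mathcal P$ is feasible, so

$$\langle p',x\rangle\le\langle v_0(x),x\rangle+\Omega\le\langle p^*,x\rangle+\Omega.$$

Together these inequalities give $p\in\mathcal P(x)$ whenever $t_p>0$. □

*Proof of Theorem 1.* Let $\mathcal U$ consist of the vectors $(p'-p)/\|p'-p\|$ for distinct $p,p'\in\mathcal P$. If $\mathcal P$ is a singleton, take any one unit vector instead. Use the prior $\pi_R$ from (6) with $R\ge1$.

By Lemma 7, $\log\pi_R$ is $1/R$-Lipschitz, and hence so is $\log f_R$. Thus

$$\|\nabla f_R\|\le f_R,\qquad \|s\|\le2,\qquad f_R(x)\le e^{-\|x\|/R}\,\mathbb Ee^{\|G\|}. \tag{11}$$

Dominated convergence gives $f_R(x)\to e^{-\psi(0)}>0$ as $R\to\infty$.

Fix $n\in\mathcal U$ and suppose $|\langle n,x\rangle|\le R/2$. The variable $e^{-\psi_n((x+G)/R)}$ is independent of $\langle n,G\rangle$. Therefore

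$$\langle n,\nabla f_R(x)\rangle=\mathbb E\Big[\langle n,G\rangle\Big(e^{-\psi((x+G)/R)}-e^{-\psi_n((x+G)/R)}\Big)\Big].$$

The difference is at most one in absolute value and vanishes unless $|\langle n,G\rangle|>R/2$. It follows that

$$|\langle n,\nabla f_R(x)\rangle|\le e^{-R^2/8}. \tag{12}$$

By Lemma 8, the integrand of $J(\pi_R)$ is a convex combination of terms $\langle p'-p,\nabla f_R(x)\rangle$ with $p\in\mathcal P(x)$ and $p'\in\mathcal P(x+s)$. Such pairs satisfy $\langle p'-p,x\rangle\le T$ and $\langle p'-p,x+s\rangle\ge-T$. Hence $|\langle p'-p,x\rangle|\le T+2\Delta$.

Since $\mathcal P$ is finite, there is an $R_0$, independent of $x$, such that (12) applies to all these pairs with $p\ne p'$ once $R\ge R_0$. The integrand is then at most

$$\Delta\min\{e^{-R^2/8},f_R(x)\}\le\Delta e^{-R^2/16}\sqrt{f_R(x)}.$$

By (11), $J(\pi_R)\le C'R^de^{-R^2/16}\to0$. Lemma 6 proves rigidity.

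Now suppose $\mathrm{Reg}_\delta\le\mathrm{Reg}_0+\varepsilon$ and $R\ge\max\{R_0,4\sqrt{\log(1/\varepsilon)}\}$. Inequality (10) gives

$$\int(\mathrm{Reg}_0-\mathrm{Reg}_\delta+\varepsilon)\,\pi_R\,d\theta\le J(\pi_R)+\varepsilon\int\pi_R\,d\theta\le C''\varepsilon R^d.$$

The integrand is nonnegative, and $\pi_R\ge e^{-1-\sqrt{a_d}}$ on $\mathcal B_R$. Restrict the integral to $\mathcal B_R$ and use $|\mathrm{Reg}_0-\mathrm{Reg}_\delta|\le(\mathrm{Reg}_0-\mathrm{Reg}_\delta+\varepsilon)+\varepsilon$. This proves (7). □

### A.3 Rigidity in low dimensions

Let $h_Q(x)=\max_{v\in Q}\langle v,x\rangle$, and let $U$ be uniform on the unit sphere. For $r>0$, define

$$q(r)=\mathbb E\big[h_Q(U)-\langle v_0(rU),U\rangle\big].$$

Then $0\le q\le\Delta$, and $q$ is nonincreasing by (9).

**Lemma 9** (Radial criterion)**.** *If $q(r)=O(r^{3-d})$ on $[1/2,\infty)$, the problem is rigid.*

*Proof.* For $0<t<1$, the prior $(1-t)^{-d/2}\exp(-t\|\theta\|^2/(2(1-t)))$ has $f(x)=e^{-t\|x\|^2/2}$. For $\beta,\tau\in(0,1/16]$, a mixture of these priors therefore has $f(x)=F(\|x\|)$, where

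$$F(r)=e^{-\tau r^2/2}\int_0^{1/8}\beta t^{\beta-1}e^{-tr^2/2}\,dt.$$

The mixture has a finite first moment because $\tau>0$. Bounding the exponential gives $\frac12e^{-r^2}\le F(r)\le1$. Extending the integral to $(0,\infty)$ gives $F(r)\le2r^{-2\beta}e^{-\tau r^2/2}$.

For a unit vector $u$, we have $s(ru)=-b(r)u$ with $b(r)=2r(\tau+\bar t(r))$. Here $\bar t(r)$ is the mean of the density proportional to $t^{\beta-1}e^{-tr^2/2}$ on $(0,1/8)$. Removing either the exponential factor or the truncation increases this mean. Hence $\bar t(r)\le\min\{\beta/8,\,2\beta/r^2\}$, and $b(r)\le r/4$.

Polar coordinates give

$$J=C_d\int_0^\infty r^{d-1}F(r)\,b(r)\,\big[q(r-b(r))-q(r)\big]\,dr.$$

The range $r\le1$ contributes $O(\beta+\tau)$. For $\rho=2^j\ge1$ and $r\in[\rho,2\rho]$,

$$b(r)\le b_\rho:=4\tau\rho+4\beta/\rho\le\rho/2.$$

Since $q$ is nonnegative and nonincreasing,

$$\int_\rho^{2\rho}\big[q(r-b_\rho)-q(r)\big]\,dr\le\int_{\rho-b_\rho}^{\rho}q(r)\,dr\le b_\rho\,q(\rho/2).$$

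Using the hypothesis on $q$ and summing over $j$ gives

$$J\le C(\beta+\tau)+C\sum_{j\ge0}4^{-\beta j}\Big[\beta^2+(4^j\tau)^2e^{-4^j\tau/2}\Big],$$

with $C$ independent of $\beta$ and $\tau$.

The terms containing $\beta^2$ sum to $O(\beta)$. For fixed $\beta$, the remaining sum tends to zero as $\tau\to0$, by dominated convergence. Thus $J$ can be made arbitrarily small while $f(x)\ge\frac12e^{-\|x\|^2}$. Lemma 6 applies. □

**Lemma 10** (Decay of $q$)**.** *Every bounded problem has $q(r)\le\Omega/r$. Every Lipschitz problem has $q(r)=O(r^{-2})$.*

*Proof.* Let $x=ru$ with $\|u\|=1$. Choose $p\in Q$ measurably with $\langle p,u\rangle=h_Q(u)$, and put $e=v_0(x)-p$. Optimality gives $-\langle e,x\rangle\le\Omega$. Averaging over $u$ proves the first claim.

For a $\Lambda$-Lipschitz cost, optimality gives $-\langle e,x\rangle\le\Lambda\|e\|$. Hence $q(r)\le\Lambda\,\mathbb E\|e\|/r$. Both $p$ and $p+e$ belong to $Q$, so

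$$h_Q(x+G)\ge\langle p,x+G\rangle+\langle e,x+G\rangle_+\ge h_Q(x)+\langle p,G\rangle+\big(\langle e,G\rangle-\Lambda\|e\|\big)_+.$$

With $\kappa_\Lambda=\mathbb E(G_1-\Lambda)_+>0$, this gives

$$\kappa_\Lambda\|e\|\le\mathbb E_G\,h_Q(x+G)-h_Q(x).$$

Now average over $u=U$, independent of $G$, and put $\bar h=\mathbb E\,h_Q(U)\ge0$. The law of $rU+G$ is rotation invariant, and $h_Q$ is positively homogeneous. Therefore

$$\kappa_\Lambda\,\mathbb E\|e\|\le\bar h\,\big(\mathbb E\|rU+G\|-r\big)\le\bar h\,\big(\sqrt{r^2+d}-r\big)\le\frac{\bar hd}{2r}.$$

This proves the second claim. □

Lemmas 9 and 10 prove the positive parts of Theorems 3 and 4.

### A.4 A bounded counterexample for $d\ge5$

*Proof of the negative part of Theorem 3.* In standardized coordinates, let $Q$ be the unit ball with cost $\omega(\|v\|)$, where

$$\omega(t)=3-t-3(1-t)^{1/3},\qquad \omega'(t)=(1-t)^{-2/3}-1,\qquad \omega''(t)=\tfrac23(1-t)^{-5/3}.$$

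Put $r=\|x\|$. The plug-in decision points along $x$ and has length $t_0=1-(1+r)^{-3/2}$, which solves $\omega'(t_0)=r$.

Consider the rule $v_0(x)+g(x)$ with

$$g(x)=-\tfrac12(1+r^2)^{-9/4}\,x.$$

Since $\|g\|\le r/(1+r)\le t_0$, the new decision is feasible and lies on the same ray. The function $\omega''$ is increasing, so Taylor's theorem gives

$$\ell(x)\le\tfrac12\omega''(t_0)\|g\|^2=\tfrac1{12}(1+r)^{5/2}r^2(1+r^2)^{-9/2}\le\tfrac15(1+r^2)^{-9/4}.$$

The last step uses $(1+r)^2\le2(1+r^2)$ and $2^{5/4}/12<1/5$. For $d\ge5$,

$$-\operatorname{div}g(x)=\tfrac12(1+r^2)^{-9/4}\Big(d-\frac{9r^2}{2(1+r^2)}\Big)\ge\tfrac14(1+r^2)^{-9/4}.$$

Gaussian integration by parts in (4) now yields, for every $\theta$,

$$\mathrm{Reg}_0(\theta)-\mathrm{Reg}_\delta(\theta)=\mathbb E_\theta[-\operatorname{div}g-\ell]\ge\tfrac1{20}\,\mathbb E_\theta(1+r^2)^{-9/4}>0.\qquad\square$$

### A.5 A quadratic counterexample for $d\ge6$

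Write $x=(y,z)$ and $\theta=(\mu,\tau)$, with $y,\mu\in\mathbb R^{d-1}$. Put $r=\|y\|$ and $u=y/r$. For a threshold $r_0\ge1$, define

$$W=r^{-19/4}\,\mathbf 1\{r\ge r_0\},\qquad \Gamma=1+\|y-\mu\|/r.$$

**Lemma 11** (Gaussian averages)**.** *Let $d\ge6$ and $y\sim\mathcal N(\mu,I_{d-1})$. There is a constant $C_1$, depending only on $d$, such that*

$$\mathbb E\big[W\langle y,y-\mu\rangle\big]\ge\tfrac14\,\mathbb EW,\qquad \mathbb E[\Gamma W]\le C_1\,\mathbb EW.$$

*Proof.* Let $\gamma_\mu$ be the density of $y$. The divergence theorem on $\{r\ge r_0\}$ gives

$$\mathbb E\big[W\langle y,y-\mu\rangle\big]=\Big(d-1-\frac{19}4\Big)\mathbb EW+r_0^{-15/4}\int_{\{r=r_0\}}\gamma_\mu\,dS.$$

This proves the first inequality.

For the second, suppose first that $\|\mu\|\le2r_0$. Then $\Gamma\le4$ wherever $W>0$.

Otherwise put $D=\|y-\mu\|$. The event $D\le1$ implies $r_0\le r\le2\|\mu\|$, so $\mathbb EW\ge\Pr(D\le1)\,(2\|\mu\|)^{-19/4}$. Wherever $W>0$, we have $r\ge1$ and hence $\|\mu\|\le r(1+D)$. It follows that $\Gamma W\le\|\mu\|^{-19/4}(1+D)^{23/4}$. The law of $D$ depends only on $d$, which proves the claim. □

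**Lemma 12** (Cancelling moments)**.** *Let $Z_\lambda(t)=t+t^5+6\lambda^{10}t^{11}$. There are $\lambda_0>0$ and polynomials $\chi_\lambda$, continuous in $\lambda\in[0,\lambda_0]$ and uniformly bounded on $[-1,1]$, such that*

$$\int_{-1}^1\chi_\lambda Z_\lambda^j\,dt=0,\qquad \int_{-1}^1\chi_\lambda\,t^5Z_\lambda^j\,dt=\mathbf 1\{j=0\},\qquad 0\le j\le9.$$

*Proof.* We first show that the twenty polynomials $Z_0^j$ and $t^5Z_0^j$ are linearly independent. Since $t^5=Z_0-t$, a linear relation can be written as

$$\sum_j\big(\alpha_jZ_0^j+\beta_jZ_0^{j+1}\big)=t\sum_j\beta_jZ_0^j.$$

A nonzero left side has degree divisible by five. A nonzero right side has degree congruent to one modulo five. Both sides must vanish, so all $\beta_j$ and then all $\alpha_j$ are zero.

The Gram matrix in $L^2[-1,1]$ is therefore invertible at $\lambda=0$. By continuity, it is invertible on some interval $[0,\lambda_0]$. Take $\chi_\lambda$ to be the dual basis element corresponding to $t^5$. □

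*Proof of the negative part of Theorem 4.* We will choose a width $b\in(0,1]$, then a large threshold $r_0\ge7$, and then a step size $\eta\in(0,1]$. Below, $C$ denotes an absolute constant and $C_b$ a constant depending only on $b$.

**The plug-in decision.** Suppose $r\ge r_0$ and $|z|\le b$. Consider the boundary points

$$v(\zeta)=\big((1-\zeta^6)u,\ \zeta\big)\in Q_\star,\qquad|\zeta|\le1.$$

Up to a term independent of $\zeta$, the negative fitted utility of $v(\zeta)$ is

$$H(\zeta)=(r-1)\zeta^6+\tfrac12\zeta^2+\tfrac12\zeta^{12}-z\zeta.$$

From now on, $\zeta$ denotes the minimizer of $H$. It is the unique solution of

$$z=\zeta+6(r-1)\zeta^5+6\zeta^{11}. \tag{13}$$

In particular, $6|\zeta|^5\le|z|/(r-1)$ and $|\zeta|\le1/2$. Equation (13) gives

$$x-v(\zeta)=(r-1+\zeta^6)\,(u,\ 6\zeta^5).$$

This is an outward normal to $Q_\star$ at $v(\zeta)$. Hence $v(\zeta)$ is the projection of $x$ onto $Q_\star$, which is $v_0(x)$.

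**The improving rule.** Put $\lambda=(6(r-1))^{-1/4}$ and $t=\zeta/\lambda$. Then $\lambda$ has order $r^{-1/4}$, and (13) becomes $z=\lambda Z_\lambda(t)$. Take $r_0$ large enough that $\lambda\le\min\{\lambda_0,b/6\}$. Define $\xi=\xi_1+\xi_2$, where

$$\xi_1=\frac{8rW}{6\lambda^6}\,\frac{\chi_\lambda(t)}{Z_\lambda'(t)}\,\mathbf 1\{|t|\le1\},\qquad \xi_2=W\operatorname{sign}(z).$$

The term $\xi_1$ is supported on $|z|\le3\lambda\le b/2$. Since $Z_\lambda'\ge1$, we have $|\xi_1|,|\xi|\le Cr^{-9/4}$. Increase $r_0$ so that $|\xi|\le\lambda$.

The new rule returns $v(\zeta+\eta\xi)$ when $r\ge r_0$ and $|z|\le b$. It returns $v_0(x)$ otherwise. It is feasible because $|\zeta+\eta\xi|<1$.

All $z$-integrals below are over $[-b,b]$ at fixed $y$. Substituting $dz=\lambda Z_\lambda'(t)\,dt$ in Lemma 12 gives

$$\int\xi_1z^j\,dz=0,\qquad \int6\zeta^5\xi_1z^j\,dz=8rW\,\mathbf 1\{j=0\},\qquad0\le j\le9. \tag{14}$$

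**Second-order terms.** The deficit is $\ell=H(\zeta+\eta\xi)-H(\zeta)$, and $H'(\zeta)=0$.

When $|t|\le1$, both arguments lie in $[-2\lambda,2\lambda]$, where $H''\le C$. These values of $z$ form an interval of length at most $6\lambda$. Elsewhere, $|\xi|=W$, and $H''\le Cr$ on $[-1,1]$. Therefore

$$\int\ell\,dz\le C\eta^2\big(r^{-9/2}\lambda+rW^2\big)\le C\eta^2W. \tag{15}$$

Let $E=(\zeta+\eta\xi)^6-\zeta^6-6\zeta^5\eta\xi$. Removing the term $(r-1)\zeta^6$ from $H$ leaves a convex function. Hence $0\le E\le\ell/(r-1)$.

The displacement is $g=\big(-(6\zeta^5\eta\xi+E)u,\ \eta\xi\big)$. The integrand in (4) thus satisfies

$$\langle g,\theta-x\rangle-\ell\ \ge\ \eta\xi\big[(\tau-z)+6\zeta^5\langle u,y-\mu\rangle\big]-2\Gamma\ell. \tag{16}$$

**Averaging over $z$.** Let $\varphi$ be the standard normal density, and put

$$\Phi(\tau)=\varphi(\tau-b)+\varphi(\tau+b)\ge e^{-1/2}\varphi(\tau)e^{b|\tau|}.$$

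For $|z|\le b$, we have $\varphi(z-\tau)\le2\Phi(\tau)$. Derivatives of $\varphi$ are polynomial multiples of $\varphi$. For $|z|\le b/2$ and $j\le11$, this gives

$$|\varphi^{(j)}(z-\tau)|\le C(1+|\tau|)^{11}\varphi(\tau)e^{b|\tau|/2}\le C_b\Phi(\tau). \tag{17}$$

These bounds hold for every $\tau\in\mathbb R$. Note also that $(\tau-z)\varphi(z-\tau)=\varphi'(z-\tau)$.

Expand $\varphi'(z-\tau)$ and $\varphi(z-\tau)$ to degree nine in $z$. Equations (14) and (17) give

$$\Big|\int\xi_1\varphi'(z-\tau)\,dz\Big|\le C_b\,r^{-9/4}\lambda^{11}\Phi(\tau)\le C_b\,r^{-1/4}W\Phi(\tau),$$

$$\Big|\int6\zeta^5\xi_1\varphi(z-\tau)\,dz-8rW\varphi(\tau)\Big|\le C_b\,rW\lambda^{10}\Phi(\tau)\le C_b\,r^{-3/2}W\Phi(\tau).$$

For $\xi_2$, direct integration and the bound $6|\zeta|^5\le|z|/(r-1)$ give

$$\int\xi_2\varphi'(z-\tau)\,dz=W\big(\Phi(\tau)-2\varphi(\tau)\big),\qquad \Big|\int6\zeta^5\xi_2\varphi(z-\tau)\,dz\Big|\le\frac{4b^2}rW\Phi(\tau).$$

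Combine these four estimates with (15), (16), and $|\langle u,y-\mu\rangle|\le r\Gamma$. With $\nu=4b^2+C_br_0^{-1/4}+C\eta$, we obtain

$$\mathbb E_\theta\big[\langle g,\theta-x\rangle-\ell\ \big|\ y\big]\ \ge\ \eta\Big\{W\Phi(\tau)+\varphi(\tau)\big[8W\langle y,y-\mu\rangle-2W\big]-\nu\,\Gamma W\Phi(\tau)\Big\}.$$

Both sides vanish when $r<r_0$.

**Averaging over $y$.** By Lemma 11, the square bracket on the right has nonnegative expectation, and $\mathbb E[\Gamma W]\le C_1\mathbb EW$. Equation (4) gives

$$\mathrm{Reg}_0(\theta)-\mathrm{Reg}_\delta(\theta)\ \ge\ \eta\,(1-C_1\nu)\,\Phi(\tau)\,\mathbb EW.$$

The constant $C_1$ does not depend on $b$, $r_0$, $\eta$, or $\theta$. Choose $b$ small, then $r_0$ large, and then $\eta$ small, so that $C_1\nu\le1/2$. The right side is then strictly positive for every $\theta\in\mathbb R^d$. □
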